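# AVERAGE COSTS UNDER CONVERGENT POLICIES: A SHORT PROOF FOR COUNTABLE MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the theorem of Makowski and Shwartz which compares the average cost of a Markov stationary policy $g$ with that of a policy $\alpha$ converging to it. The state space is countable, transitions and costs are continuous in the action, and the states are tight under $\alpha$. If some fixed state is reached almost surely under $g$ from every state, and the costs are uniformly integrable under both policies, then the sample costs under $\alpha$ converge in $L^1$ to the average cost of $g$. The proof consists of a one-step estimate and an average over a finite horizon. It uses no Poisson equation, invariant measure or ergodic theorem. When a solution of the Poisson equation is given, as in the original statement, the same estimate yields all the original conclusions without their second-moment condition. Continuity of the cost is not listed in the original statement, but an example shows that it cannot be omitted.

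## 1. INTRODUCTION:

Let $\{X_n\}_1^\infty$ and $\{U_n\}_1^\infty$ be the states and actions of a Markov decision process (MDP) with countable state space $S$, action space $U$ and one-step cost $c:S\times U\to\mathbb R$. The sample costs, and the long-run average cost of a policy $\pi$, are

$$J_n:=\frac1n\sum_{i=1}^n c(X_i,U_i),\qquad J(\pi):=\limsup_{n\to\infty}E^\pi J_n. \tag{1.1}$$

A desirable Markov stationary policy $g$ often depends on quantities that must be estimated on line. The policy $\alpha$ actually used then only converges to $g$, and the question is whether $J(\alpha)=J(g)$.

Makowski and Shwartz [9, Section 4] answered this question by extending a method of Mandl [10], and later treated Polish state spaces in [12]. The method starts from a solution $h$ of the Poisson equation for $g$, and meets two difficulties:

**(D1):** The solution $h$ has to be constructed and estimated. This takes three conditions on mean hitting times, and [9] refers elsewhere for the proof.

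**(D2):** Even for bounded $c$, the function $h$ may be unbounded. It must then be controlled under $\alpha$, and $L^1$ convergence calls for a second-moment condition and a martingale stability theorem.

Neither difficulty arises if $h$ is replaced by the average cost $v_m(x)$ of $g$ over $m$ steps from the state $x$. For bounded $c$ this function is bounded, and a one-step estimate shows that $c$ and $v_m$ have asymptotically the same time averages under $\alpha$. For large $m$, the function $v_m$ is nearly constant on each finite set. Tightness then completes the proof.

Other routes to results of this kind are known. Altman and Shwartz [2] identify the limits of state-action frequencies, for countable action spaces. Work on adaptive Monte Carlo methods uses Poisson equations [5, 7], resolvents [3] or coupling [11], under ergodicity assumptions on the kernels. The present proof extracts no limit measure and assumes no convergence theorem for the chain under $g$. Apart from elementary integration theory, it needs only the orthogonality of martingale differences and the strong Markov property.

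Its ingredients have precedents. The splitting in Lemma 4.1 is Mandl's, the localization by tightness follows [9], and the truncation of martingale differences is classical [4]. Replacing a function by the Cesàro mean of its iterates is the usual device behind the mean ergodic theorem [6]. The closest use of it that I recall is by Liu and Yang [8, 13] for nonhomogeneous Markov chains, with finitely many states or with Cesàro means converging uniformly in the initial state. Fixing the horizon before letting time grow is also the plan of [11], and (4.6) is a shift-coupling bound [1]. The contribution here is to combine these into a short, complete proof.

Section 2 gives the model and the statement of [9]. Section 3 describes the motivating policies, and two examples that delimit what can be true. All the convergence results are proved in Section 4.

As for notation, $I[A]$ is the indicator of $A$, and $t^B:=\max(-B,\min(t,B))$ is the truncation of $t$ at level $B>0$. The symbol $L^1$ always means $L^1(P^\alpha)$, with norm $\|\cdot\|$. Random variables (RV's) $\{\xi_n\}_1^\infty$ are uniformly integrable under $P^\alpha$ exactly when $\sup_n\|\xi_n-\xi_n^B\|\to0$ as $B\to\infty$.

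## 2. MODEL AND ASSUMPTIONS:

### The controlled process

The space $U$ is Polish, and the cost $c$ and the transition probabilities $p_{xy}(u)$ are Borel. The history $H_n=(X_1,U_1,\dots,U_{n-1},X_n)$ generates the $\sigma$-field $\mathbb F_n$. Under a policy $\pi$, the state $X_1$ has a fixed law $\mu$ and the action $U_n$ has conditional law $\pi_n(\cdot\,;H_n)$ given $\mathbb F_n$. Given $(H_n,U_n)$, the next state is $y$ with probability $p_{X_ny}(U_n)$. Whenever $J(\pi)$ is mentioned, the expectations $E^\pi c(X_n,U_n)$ are understood to exist.

Fix a policy $\alpha$ and a Markov stationary policy $g=g(\cdot\,;x)$, both possibly randomized. Write $P_x^g$ and $E_x^g$ when $g$ is started from $x$, and put $Q\phi(x):=E_x^g\phi(X_2)$. For a fixed state $x_0$, let $\tau:=\inf\{n\ge1:X_n=x_0\}$.

### The assumptions

The convergence condition of [9] is the following.

**(C):** For every bounded continuous $F:U\to\mathbb R$,

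$$\int_U F(u)\,[\alpha_n(du;H_n)-g(du;X_n)]\to0\quad\text{in probability under }P^\alpha.$$

Four further conditions will be used.

**(A1):** Each $p_{xy}(\cdot)$ is continuous.

**(A2):** The states are tight under $P^\alpha$, i.e., $\epsilon(K):=\sup_nP^\alpha[X_n\notin K]$ can be made arbitrarily small with $K\subseteq S$ finite.

**(A3):** Each $c(x,\cdot)$ is continuous.

**(A4):** $P_x^g[\tau<\infty]=1$ for all $x$ in $S$.

Condition (A3) is automatic if $U$ is discrete or if the cost depends only on the state.

### The statement of Makowski and Shwartz

Call $(h,J)$ a *Poisson pair* for $c$ if $h:S\to\mathbb R$ and the constant $J$ satisfy

$$h(x)+J=E_x^g\,c(X_1,U_1)+Qh(x),\qquad x\in S, \tag{2.1}$$

with absolutely convergent expectations, and if

$$E^g|h(X_n)|<\infty\ \text{ for all }n,\qquad \tfrac1nE^gh(X_n)\to0. \tag{2.2}$$

Such a pair is a standing assumption in [9]. With $Z(x):=E_x^g\tau$, the hypotheses there are:

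- (H1)-(H3): $Z<\infty$, $\ \sup_nE^gZ(X_n)<\infty$ and $QZ<\infty$.
- (H4): Each $h(X_n)$ is integrable under $P^g$ and $P^\alpha$.
- (H5a): Condition (A2) holds.
- (H5b): The RV's $\{h(X_n)\}_1^\infty$ are uniformly integrable under $P^\alpha$.
- (H5c): $\sup_nE^\alpha\big[Q(|h|\,I[|h|>B])(X_n)\big]\to0$ as $B\to\infty$.

Note that (H1) implies (A4). Now define

$$Y_n:=h(X_{n+1})-E^\alpha[h(X_{n+1})\mid\mathbb F_n],\qquad \Phi_n:=E^\alpha[h(X_{n+1})\mid\mathbb F_n]-Qh(X_n).$$

(A different convention for $Y_1$ in [9] affects no limit.) The second of the two results numbered Theorem 4.1 in [9] concerns bounded costs. Under (H1)-(H5), (A1) and (C), it asserts that

$$\frac1n\sum_{i=1}^nY_i\to0,\qquad \frac{h(X_{n+1})-h(X_1)}n\to0,\qquad \frac1n\sum_{i=1}^n\Phi_i\to0 \tag{2.3}$$

in expectation under $P^\alpha$, and in $L^1$ if also

$$\sum_n n^{-2}E^\alpha Y_n^2<\infty. \tag{2.4}$$

Theorem 4.2 of [9] extends this to costs $\{c(X_n,U_n)\}_1^\infty$ that are uniformly integrable under $P^\alpha$. The conclusion drawn from (2.3), in the same mode of convergence, is

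$$J_n\to J(g),\qquad\text{and hence}\qquad J(\alpha)=J(g). \tag{2.5}$$

For unbounded $c$ the hypotheses can be read in two ways. Taken literally, they concern a Poisson pair for $c$ itself; this is covered by Theorem 4.3 below. The discussion in [9] suggests instead imposing them on each truncation $c^B$; this is covered by Theorem 4.2 below, together with Theorem 4.3(i).

## 3. IMPLEMENTATIONS AND COUNTEREXAMPLES:

### Certainty Equivalence policies

In the steering problem of [9], two Markov stationary policies $\overline g$ and $\underline g$ are given, and $g=\eta^*\overline g+(1-\eta^*)\underline g$. At time $n$, the policy $\alpha$ substitutes an $\mathbb F_n$-measurable estimate $\eta_n\in[0,1]$ for $\eta^*$. The integral in (C) is then at most $2|\eta_n-\eta^*|\sup|F|$ in absolute value. If $\eta_n\to\eta^*$ in probability under $P^\alpha$, then (C) holds, and indeed for every bounded *Borel* $F$.

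### A discontinuous cost

Let $S$ be a single point, $U=[0,1]$ and $c(x,u)=I[u>0]$. Let $g$ always choose $0$, and let $\alpha$ choose $1/n$ at time $n$. All the hypotheses of [9] hold with $h=0$ and $J=0$, yet $J(g)=0$ and $J(\alpha)=1$. Thus (2.5) is false without a condition such as (A3).

The discrepancy comes from equation (4.7) of [9], in which $c(X_i,U_i)$ stands in place of its mean under $g(\cdot\,;X_i)$.

### A cost that escapes truncation

Let $S=\{0,1,2,\dots\}$, $U=\{0,1\}$ and $X_1=1$, with $x_0=0$ absorbing. From $x\ge1$, action $0$ leads to $0$, while action $1$ leads to $0$ or $x+1$ with equal probabilities. The cost is $0$ at state $0$ and $2^{x-1}$ at $x\ge1$. Let $g$ always choose $1$, and let $\alpha$ differ from $g$ only by choosing $0$ at time $1$.

Here $Z\le3$. Each $c^B$ has the Poisson pair $J=0$, $h(x)=E_x^g\sum_ic^B(X_i,U_i)$, with $0\le h\le2B$. Hence all the hypotheses hold for every truncation, and the costs are bounded under $P^\alpha$. However, $E^gc(X_n,U_n)=1$ for all $n$, so $J(g)=1$ while $J(\alpha)=0$.

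Under the second reading, therefore, (2.5) needs some control of the cost under $P^g$. Theorem 4.2 identifies exactly what is needed.

## 4. THE CONVERGENCE RESULTS:

Conditions (A1), (A2) and (C) are in force throughout this section. For a Borel function $f(x,u,y)$ on $S\times U\times S$, put

$$N(f):=\limsup_{n\to\infty}\Big\|\frac1n\sum_{i=1}^nf(X_i,U_i,X_{i+1})\Big\|.$$

Functions on $S$ or on $S\times U$ are regarded as functions of $x$ or of $(x,u)$. The functional $N$ is subadditive and homogeneous. For a constant $a$, one has $N(a)=|a|$, and $N(c-a)=0$ means that $J_n\to a$ in $L^1$. For constants $a_m$, it follows that

$$N(c-a_m)\to0\quad\Longrightarrow\quad a:=\lim_ma_m\text{ exists in }\mathbb R\text{ and }N(c-a)=0. \tag{4.1}$$

Indeed, $|a_m-a_l|\le N(c-a_m)+N(c-a_l)$ and $N(c-a)\le N(c-a_m)+|a_m-a|$.

### A one-step estimate

Say that $f$ is *centered* if it is continuous in $u$ and, for every $x$, the RV $f(X_1,U_1,X_2)$ is integrable with mean zero under $P_x^g$.

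**Lemma 4.1.** *Let $f$ be centered, and let the RV's $\xi_n:=f(X_n,U_n,X_{n+1})$ be uniformly integrable under $P^\alpha$. With $D_n:=E^\alpha[\xi_n\mid\mathbb F_n]$,*

$$\Big\|\frac1n\sum_{i=1}^n(\xi_i-D_i)\Big\|\to0\qquad\text{and}\qquad\|D_n\|\to0. \tag{4.2}$$

*In particular, $N(f)=0$.*

**Proof:** Put $\delta_B:=\sup_n\|\xi_n-\xi_n^B\|$ and $D_{n,B}:=E^\alpha[\xi_n^B\mid\mathbb F_n]$. Then $\|D_n-D_{n,B}\|\le\delta_B$, and $\delta_B\to0$ as $B\to\infty$. The martingale differences $\xi_n^B-D_{n,B}$ are orthogonal, with second moments at most $B^2$. The first norm in (4.2) is therefore at most $B/\sqrt n+2\delta_B$, which proves the first limit.

Fix $x$ and $B$. The function $F(u):=\sum_yp_{xy}(u)f^B(x,u,y)$ is bounded. It is also continuous, since $f^B$ is bounded and continuous in $u$, while $u\mapsto p_{x\cdot}(u)$ is continuous into $\ell^1(S)$ by (A1) and Scheffé's lemma. On the event $[X_n=x]$,

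$$\int_UF(u)\,\alpha_n(du;H_n)=D_{n,B},\qquad\int_UF(u)\,g(du;X_n)=E_x^g\,\xi_1^B.$$

Condition (C) and bounded convergence give

$$\limsup_n\|D_nI[X_n=x]\|\le\delta_B+|E_x^g\,\xi_1^B|. \tag{4.3}$$

The right side tends to $|E_x^g\xi_1|=0$ as $B\to\infty$, so the left side is zero. Consequently, for every finite $K$ and every $B$,

$$\limsup_n\|D_n\|=\limsup_n\|D_nI[X_n\notin K]\|\le\delta_B+B\,\epsilon(K). \tag{4.4}$$

Choosing first $B$ and then $K$ makes this bound arbitrarily small. □

### Bounded costs

Assume (A3), (A4) and $|c|\le M$. Put

$$\phi_k(x):=E_x^g\,c(X_k,U_k),\qquad v_m(x):=\frac1m\sum_{k=1}^m\phi_k(x)=E_x^gJ_m.$$

Since $\phi_{k+1}=Q\phi_k$, the bounded functions $c(x,u)-\phi_1(x)$ and $\phi_k(y)-\phi_{k+1}(x)$ are centered. By Lemma 4.1, $N$ vanishes on them. It also vanishes on $\phi_k(x)-\phi_k(y)$, whose sums telescope. Adding these functions gives $N(c-\phi_k)=0$ for every $k$, and averaging over $k$ gives

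$$N(c-v_m)=0,\qquad m=1,2,\dots \tag{4.5}$$

By (A4) and the strong Markov property, $v_m(x_0)=E_x^g\big[\frac1m\sum_{i=\tau}^{\tau+m-1}c(X_i,U_i)\big]$ for every $x$. Each of the windows $\{1,\dots,m\}$ and $\{\tau,\dots,\tau+m-1\}$ has at most $\min(m,\tau)$ indices outside the other. Hence

$$|v_m(x)-v_m(x_0)|\le2M\,E_x^g\min(1,\tau/m)\to0\qquad(m\to\infty). \tag{4.6}$$

Let $a_m:=E^gJ_m=\sum_x\mu(x)v_m(x)$. By (4.6) and bounded convergence, $a_m-v_m(x_0)\to0$, and so $v_m(x)-a_m\to0$ for every $x$. For finite $K$, (4.5) yields

$$N(c-a_m)\le N(v_m-a_m)\le\max_{x\in K}|v_m(x)-a_m|+2M\epsilon(K). \tag{4.7}$$

Thus $N(c-a_m)\to0$ by (A2). Now (4.1) applies, and $\lim_ma_m=J(g)$ by (1.1). This proves the following result.

**Theorem 4.1.** *Under (A1)-(A4) and (C), if $c$ is bounded, then $J_n\to J(g)$ in $L^1$. In particular $J(\alpha)=J(g)$, and both are limits in (1.1).*

### Unbounded costs

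Keep (A3) and (A4), and let the costs be uniformly integrable under $P^\alpha$. Write $J(g;B)$ for the average cost of $g$ when the one-step cost is $c^B$. Theorem 4.1 applies to $c^B$, so that

$$N\big(c-J(g;B)\big)\le N(c-c^B)\le\sup_n\|(c-c^B)(X_n,U_n)\|\to0\qquad(B\to\infty). \tag{4.8}$$

By (4.1), $J(g;B)$ has a finite limit $J^*$, and $N(c-J^*)=0$.

If the costs are also uniformly integrable under $P^g$, then

$$|J(g)-J(g;B)|\le\sup_nE^g|(c-c^B)(X_n,U_n)|\to0,$$

so that $J^*=J(g)$. The next theorem is therefore established.

**Theorem 4.2.** *Assume (A1)-(A4) and (C), and let $\{c(X_n,U_n)\}_1^\infty$ be uniformly integrable under $P^\alpha$. Then $J^*:=\lim_{B\to\infty}J(g;B)$ exists and $J_n\to J^*$ in $L^1$. Hence (2.5) holds, in expectation or in $L^1$, if and only if $J(g)=J^*$. This is the case whenever the costs are also uniformly integrable under $P^g$.*

### When a Poisson pair is given

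It remains to prove the assertions of [9] that involve $h$. They follow directly from Lemma 4.1, without (H1)-(H3), (A4) or (2.4).

**Theorem 4.3.** *Assume (A1), (A2) and (C). Let $h:S\to\mathbb R$ satisfy $Q|h|<\infty$, (H5b) and (H5c).*

*(i) The three convergences (2.3) hold in $L^1$, and hence in expectation.*

*(ii) Suppose in addition that $(h,J)$ is a Poisson pair for $c$, that (A3) holds, and that $\{c(X_n,U_n)\}_1^\infty$ is uniformly integrable under $P^\alpha$. Then $J=J(g)$ and (2.5) holds in $L^1$.*

**Proof:** (i) By (H5b), $\sup_n\|h(X_n)\|<\infty$, which gives the middle limit in (2.3). Since $|Qh|\le B+Q(|h|I[|h|>B])$, condition (H5c) makes $\{Qh(X_n)\}_1^\infty$ uniformly integrable. Lemma 4.1 thus applies to the centered function $h(y)-Qh(x)$. For this function $\xi_n-D_n=Y_n$ and $D_n=\Phi_n$, so (4.2) gives the other two limits.

(ii) By (2.1) and (A3), the function $c(x,u)-J+h(y)-h(x)$ is centered. It is uniformly integrable along the process, so $N$ vanishes on it by Lemma 4.1. By the middle limit in (2.3), $N$ also vanishes on $h(y)-h(x)$. Hence $N(c-J)=0$.

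Finally, evaluate (2.1) at $X_i$, take expectations under $P^g$ and sum over $i$. This gives $E^gJ_n=J+\frac1nE^g[h(X_1)-h(X_{n+1})]$, which tends to $J$ by (2.2). □

### Borel costs

Continuity in the action was used only to make the function $F$ of Lemma 4.1 admissible in (C). If (C) holds for all bounded Borel $F$, then continuity can be deleted from the definition of a centered function, and (A1) and (A3) from all three theorems. This covers the Certainty Equivalence policies of Section 3 whenever $\eta_n\to\eta^*$ in probability.

One can also say exactly what remains true when (A3) is simply omitted. Assume (A1), (A2) and (C), and let $c$ have a Poisson pair satisfying (H5b) and (H5c). The function $\bar c(x):=E_x^gc(X_1,U_1)=J+h(x)-Qh(x)$ is a cost with the same Poisson pair and the same value of $J(g)$. It does not depend on the action, and it is uniformly integrable along the process. Theorem 4.3(ii) therefore gives $\frac1n\sum_{i=1}^n\bar c(X_i)\to J(g)$ in $L^1$. Thus (2.5) holds, in expectation or in $L^1$, if and only if

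$$\frac1n\sum_{i=1}^n\big[c(X_i,U_i)-\bar c(X_i)\big]\to0$$

in the same sense.
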